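# The Timing-Robust Local Rate of Adaptive Inverse Jacobian Control Is Logarithmic in the Adaptation Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang's adaptive inverse Jacobian control assigns a tracking rate in the sense of certainty equivalence without conservative gains. We determine the cost of removing this qualification. The manipulator follows a nonsingular analytic closed path. We assume that the kinematic parameters outnumber the task coordinates, that they are identifiable along the path, and that their regressor has full row rank somewhere. If the task-space feedback gain is bounded away from zero, then for every adaptation gain some arbitrarily small smooth change of timing limits the local exponential rate to the order of the logarithm of the gain's condition number. A prescribed rate therefore requires exponentially large and exponentially ill-conditioned gains. With an ideal joint servo, the logarithmic order is attained on every such path by a gain, tuned to the true joint path, that produces Landau–Zener transitions in the error dynamics. For a single revolute joint, explicit gains attain it with both the kinematics and the inertia unknown.

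## I. Introduction

Adaptive manipulator control was first developed for unknown inertial parameters [1] and later extended to unknown kinematics [2]. Wang [3] gave two inverse Jacobian controllers whose kinematic and dynamic loops separate. With the inertia-dependent feedback of [4], the first has the rate $\min\{\alpha,\lambda_c\}$, where $\alpha$ and $\lambda_c$ are feedback constants [3, Theorem 3]. This rate holds in the sense of certainty equivalence, that is, when the estimates are exact. Later work also measures performance in this sense [5]. We ask which gains deliver a prescribed rate when the estimates are not exact.

Persistent excitation gives exponential convergence of the linear error equations [6], and rate estimates go back to [7]. Chitour, Mason, and Prandi [8] found the order of the worst rate of a gradient flow over all signals with given excitation bounds. There the whole regressor is chosen adversarially, whereas a robot's path is given and the designer may fit a matrix gain to it. The slow convergence shown in [9] concerns large initial errors. Fast convergence can be obtained with regressor memory [10] or least-squares adaptation [11], but these change the adaptation law. To our knowledge, no earlier result determines the best robust rate of the direct law as a function of its constant matrix gain.

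Under Assumption 1 below, we obtain the following results on the local asymptotic rate.

1. For both controllers of [3], all $\alpha\ge1$, and every kinematic adaptation gain $\Gamma$, the rate guaranteed over a fixed, arbitrarily small neighborhood of a timing law is at most $C\log(2+\min\{\operatorname{cond}\Gamma,\|\Gamma\|/\alpha\})$ (Theorem 1). In particular, scalar adaptation gains have a ceiling that no tuning removes.
2. With an ideal joint servo, this order is attained simultaneously for all periodic timings with speed in a given range (Theorem 2). The construction uses the second controller, or the first without its velocity-error term. In general its gain depends on the true joint path.
3. For a single revolute joint crossing a reference angle, explicit gains independent of all unknown parameters attain this order in the complete closed loop (Theorem 3).

Three ideas are borrowed from physics. Repeated projections drag a state along a moving subspace, as in the Zeno effect [12]. An unavailable operator can be written as a linear combination of available evolutions, as in Hamiltonian simulation [13]. Finally, the transition at an avoided crossing is given by the Landau–Zener formula [14], [15].

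## II. Kinematics and Dynamics

As in [3], the task-space position $x\in\mathbb R^n$ and the joint position $q\in\mathbb R^n$ satisfy
$$x=f(q),\qquad \dot x=J(q)\dot q,\qquad J(q)\xi=Y_k(q,\xi)a_k .$$
Here $a_k\in\mathbb R^p$ is unknown, and $Y_k$ is analytic in $q$ and linear in $\xi$. The rigid-body dynamics has inertia matrix $M(q)$, input torque $\tau$, and the usual regressor $Y_d$ with unknown parameter $a_d$ [1].

Fix a real-analytic, 1-periodic joint path $q_*(\theta)$ on which $J$ is nonsingular. A prime denotes $d/d\theta$. Put
$$Y(\theta)=Y_k(q_*(\theta),q_*'(\theta)),\qquad m=p-n,\qquad d=n+p .$$

*Assumption 1:* We have $p>n$, the matrix $Y(\theta)$ has rank $n$ for some $\theta$, and no nonzero constant vector $a$ satisfies $Y(\theta)a\equiv0$.

A *timing law* is a smooth positive function $w(\theta)$ with an integer period. It defines the desired trajectory by $dt/d\theta=w(\theta)$ and $x_d=f(q_*(\theta))$. Fix $0<w_-<w_+$, a 1-periodic timing law $w_0$, an integer $r\ge1$, and $\varepsilon>0$. Consider the classes of timing laws
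$$\mathcal W=\{w:w_-\le w\le w_+\},\qquad \mathcal N=\Big\{w:\max_{0\le j\le r}\|(w-w_0)^{(j)}\|_\infty\le\varepsilon\Big\},$$
with the data chosen so that $\mathcal N\subset\mathcal W$.

The letters $c,C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ depend only on the manipulator, the path, and these data, and never on the gains. Matrix norms are operator norms, and $\rho$ denotes the spectral radius.

## III. Adaptive Control

### A. The Two Controllers

Let $\Delta x=x-x_d$ and $\Delta a_k=\hat a_k-a_k$, and let $\hat J$ be the Jacobian evaluated at $\hat a_k$. Controller I of [3] uses
$$\dot q_r=\hat J^{-1}(\dot x_d-\alpha\Delta x),\qquad \dot{\hat a}_k=\Gamma Y_k^T(q,\dot q_r)\big[(\beta/\alpha)\Delta\dot x+\Delta x\big],$$
where $\beta\in[0,1]$ and $\Gamma$ is symmetric positive definite. Controller II uses
$$\dot q_r=\hat J^{-1}\dot x_d-\alpha\hat J^T\Delta x,\qquad \dot{\hat a}_k=\Gamma Y_k^T(q,\dot q)\Delta x .$$
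We assume $\alpha\ge1$. Any other positive lower bound reduces to this one by a change of time unit.

With $s=\dot q-\dot q_r$, the dynamic loop is
$$\tau=-Ks+Y_d(q,\dot q,\dot q_r,\ddot q_r)\hat a_d,\qquad \dot{\hat a}_d=-\Gamma_dY_d^Ts .$$
Its inertia-dependent version takes $K=\lambda_c\hat M$ and replaces $\ddot q_r$ by $\ddot q_r-\lambda_cs$ in the adaptation law. In both versions the set $\{s=0,\ \hat a_d=a_d\}$ is invariant. The motion on it is that of the *ideal servo* $\dot q=\dot q_r$.

For the ideal servo, the *rate* $\Lambda(w)$ is the supremum of the $\lambda$ for which $e^{\lambda t}\Delta x(t)$ is bounded whenever the initial errors in $q$ and $\hat a_k$ are small enough. The rate of a complete controller is defined in the same way, with small initial errors in $s$ and $\hat a_d$ also allowed. By invariance, it is at most $\Lambda(w)$.

### B. Error Dynamics Along the Path

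Set $S=I$ for Controller I. For Controller II set $S=J(q_*)J^T(q_*)$ and $\beta=0$. In both cases $\beta S=\beta I$. Near the path, $(\Delta x,\Delta a_k)$ are coordinates for the ideal-servo system, and its linearization is
$$\Delta x'=-\alpha wS\Delta x-Y\Delta a_k,\qquad \Delta a_k'=\Gamma Y^T\Big[(1-\beta)\Delta x-\frac{\beta}{\alpha w}Y\Delta a_k\Big].\tag{1}$$
Write $\Gamma=RR^T$, $B=YR$, and $\mu=\sqrt{1-\beta}$. Then $z=(u,b)=(\mu\Delta x,R^{-1}\Delta a_k)$ satisfies
$$z'=Az,\qquad A=\begin{bmatrix}-\alpha wS&-\mu B\\ \mu B^T&-\dfrac{\beta}{\alpha w}B^TB\end{bmatrix}.\tag{2}$$
Systems (1) and (2) have the same Floquet multipliers. For $\beta<1$ they are similar, and for $\beta=1$ they are block triangular with the same diagonal blocks. Since $A+A^T\le0$, the forward transition matrices $U(\theta_2,\theta_1)$ of (2) have norm at most one.

*Lemma 1:* If $w$ has period $\ell$, then
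$$\Lambda(w)=\frac{-\log\rho(U(\ell,0))}{\int_0^\ell w\,d\theta}>0 .$$

*Proof:* A Floquet solution with a multiplier of modulus one has constant norm, so $u\equiv0$ and $\beta Bb\equiv0$. The first row of (2) gives $\mu Bb\equiv0$. Hence $Bb\equiv0$ and $b$ is constant, so $b=0$ by Assumption 1. Thus $\rho=\rho(U(\ell,0))<1$. Stability by linearization shows that $\Lambda(w)$ is at least the stated value.

For the converse, split the state as $(\zeta_1,\zeta_2)$, where $\zeta_1$ belongs to the multipliers of modulus $\rho$. For small $\eta>0$, choose norms in which the linear period map multiplies $|\zeta_1|$ by at least $\rho-\eta$ and $|\zeta_2|$ by at most $\rho-3\eta$. Near zero, the nonlinear period map preserves the cone $|\zeta_2|\le|\zeta_1|$ and, on that cone, multiplies $|\zeta_1|$ by at least $\rho-2\eta$.

A solution of (1) with $\Delta x=0$ throughout a period is zero, again by Assumption 1. Hence, near zero, the state at the start of a period is bounded by a fixed multiple of $\max|\Delta x|$ over that period. The lower bound on the state therefore passes to $\Delta x$. Let $\eta\to0$. ∎

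## IV. Performance Limitation

In this section $R=\Gamma^{1/2}$ and $\chi=1+\operatorname{cond}\Gamma$. Since $\chi\ge2$, constant factors can be absorbed into powers $\chi^C$.

The function $\det YY^T$ has a finite zero set $\mathcal Z$ in $[0,1]$. After shifting the origin of $\theta$, we may assume $0,1\notin\mathcal Z$. By analyticity,
$$\det Y(\theta)Y^T(\theta)\ge c\operatorname{dist}(\theta,\mathcal Z)^C\qquad(0\le\theta\le1),\tag{3}$$
where the distance is read as 1 if $\mathcal Z$ is empty.

### A. The Kernel of the Regressor

Parameter errors in $\ker B(\theta)$ are momentarily invisible. We first show that the total rotation of this subspace is bounded independently of $\Gamma$.

*Lemma 2:* The orthogonal projector onto $\ker B$, taken where $Y$ has rank $n$, extends to an analytic 1-periodic projector $P(\theta)$ of rank $m$. It satisfies
$$\|P'\|+\|P''\|\le\chi^C,\qquad \int_0^1\|P'\|\,d\theta\le C .$$

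*Proof:* By Rellich's theorem [16, Ch. II, §6], the analytic symmetric matrix $Y^TY$ has an analytic orthonormal eigenbasis on an interval containing $[0,1]$. Let $\Xi$ collect the $m$ eigenvectors whose eigenvalues vanish identically. Then
$$P=\Gamma^{-1/2}\Xi\,(\Xi^T\Gamma^{-1}\Xi)^{-1}\Xi^T\Gamma^{-1/2}$$
is the extension. This formula is unchanged by scaling $\Gamma$, which gives the pointwise bounds.

Each entry of $P$ is a quotient $\phi_1/\phi_2$ of polynomials of degree $2m$ in the entries of $\Xi$, with $\phi_2>0$. Thus $\phi_1'\phi_2-\phi_1\phi_2'$ lies in a finite-dimensional space of analytic functions that does not depend on $\Gamma$. The nonzero members of this space have a uniformly bounded number of zeros in $[0,1]$, by Hurwitz's theorem and compactness of its unit sphere. Each entry of $P$ therefore has boundedly many monotone pieces. Its values lie in $[-1,1]$, so its variation is bounded. ∎

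Put $\Pi=\operatorname{diag}(0,P)$, so that $A\Pi=0$. The next lemma disposes of very weak and very strong adaptation.

*Lemma 3:* There are constants $c_1,C_1$ such that $\rho(U(1,0))>1/2$ for $w=w_0$, unless
$$c_1\alpha\le\lambda_{\min}(\Gamma)\le\|\Gamma\|\le\chi^{C_1}\alpha .\tag{4}$$

*Proof:* Write $U=U(1,0)$. It suffices to find a complex unit vector $v$ and $|\zeta|=1$ with $|Uv-\zeta v|\le4^{-d}$. Indeed, this gives $|\det(U-\zeta I)|\le4^{-d}2^{d-1}<2^{-d}$, which is impossible if $\rho(U)\le1/2$.

*Weak adaptation.* Let $v=(0,b_*)$, where $b_*$ is a unit eigenvector for $\lambda_{\min}(\Gamma)$. The difference $e=(e_1,e_2)=U(\theta,0)v-v$ satisfies
$$\tfrac12(|e|^2)'=-\alpha we_1^TSe_1-\mu e_1^TBb_*-\frac{\beta}{\alpha w}\big(|Be_2|^2+(Be_2)^TBb_*\big)\le\frac{C|Bb_*|^2}{\alpha}.$$
So $|Uv-v|^2\le C\lambda_{\min}(\Gamma)/\alpha$, and this determines $c_1$.

*Strong adaptation.* We follow Kato's adiabatic argument [17]. The equation $\nu'=(P'P-PP')\nu$ transports $\operatorname{ran}P(0)$ isometrically onto $\operatorname{ran}P(\theta)$. It therefore has a complex unit solution with $P\nu=\nu$, $P\nu'=0$, and $\nu(1)=\zeta\nu(0)$ for some $|\zeta|=1$. For $v(\theta)=(0,\nu(\theta))$ we have $Av=0$, and hence
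$$\zeta v(0)-Uv(0)=\int_0^1U(1,\theta)v'(\theta)\,d\theta .$$

A neighborhood of $\mathcal Z$ of suitable radius $\chi^{-C}$ contributes at most $4^{-d}/2$ to this integral. Outside it, define
$$\xi=(BB^T)^{-1}B\nu',\qquad X=\big(\mu\xi,\ -\alpha wB^T(BB^T)^{-1}S\xi\big).$$
Since $B^T\xi=\nu'$ and $\beta S=\beta I$, we have $AX=v'$. By (3) and Lemma 2,
$$|X|+|X'|\le\chi^C\big(\|\Gamma\|^{-1/2}+\alpha/\|\Gamma\|\big).$$
Integrate by parts using $\partial_\theta U(1,\theta)=-U(1,\theta)A$. The rest of the integral then has a bound of the same form. That bound is at most $4^{-d}/2$ if $\|\Gamma\|>\chi^{C_1}\alpha$ with $C_1$ large. ∎

### B. Projections From Timing Perturbations

Assume (4) from now on in this section. We treat two systems together:

- **(a)** the reduced system $b'=-w^{-1}Qb$, where $Q=\alpha^{-1}B^TS^{-1}B$;
- **(b)** system (2) with $\alpha\le\chi^{C_2}$, for a given constant $C_2$.

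In case (a), the symbols $A,U,\Pi$ stand for $-Q/w$, its transition matrix, and $P$. Constants in case (b) may depend on $C_2$. In both cases $A+A^T\le0$ and $A\Pi=0$. Moreover, $A$ and its partial derivatives in $(\theta,w)$ up to order two are bounded by $\chi^C$.

For an interval $\mathcal I$, let $\mathcal U(\mathcal I)$ be the set of transition matrices across $\mathcal I$ generated by $w_0+\phi$. Here $\phi$ is smooth and supported in the interior of $\mathcal I$, and it and its derivatives up to order $r$ are bounded by $\varepsilon$.

A *combination on $\mathcal I$* is a finite sum $\sum\omega_iU_i$ with $U_i\in\mathcal U(\mathcal I)$. Its *cost* is $\sum|\omega_i|$. The time-ordered product of combinations on adjacent intervals is a combination on their union, and the costs multiply.

*Lemma 4:* Let $0<h\le1$ and suppose $\Delta=\det Y(\theta)Y^T(\theta)>0$. In either case, some combination on $[\theta,\theta+h]$ has cost at most $(\chi/h)^C/\Delta$ and lies within $\chi^Ch/\Delta$ of $\Pi(\theta)$.

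*Proof:* Call a matrix function $X$ *realizable* if it has the following two properties.

- Its norm and Lipschitz constant are at most $\chi^C$.
- For all $\theta$ and $0<h\le1$, some combination on $[\theta,\theta+h]$ of cost at most $(\chi/h)^C$ lies within $\chi^Ch$ of $X(\theta)$.

Sums and products of realizable functions are realizable; for a product, use the two halves of the interval. We may also multiply by scalar functions whose size and Lipschitz constant are at most $\chi^C$. The ordered eigenvalues used below are such functions by Weyl's inequality. The number of operations will depend only on $n$ and $p$.

The unperturbed transition matrix shows that $I$ is realizable. Next fix a smooth bump $\psi\ge0$ supported in $(0,1)$ with integral one. Perturb $w_0$ by $\delta\psi((\cdot-\theta)/h)$, where $\delta=ch^r\le h$. By variation of constants, the transition matrix changes by
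$$\delta h\big(D(\theta)+O(\chi^Ch)\big),\qquad D=\partial_wA|_{w=w_0}.$$
Hence $D$ is realizable. In case (a), so is $Q=w_0^2D$.

In case (b), $D=\operatorname{diag}\big(-\alpha S,\ \beta B^TB/(\alpha w_0^2)\big)$. By the Cayley–Hamilton theorem,
$$X=\prod_{i=1}^n\Big(I+\frac{D}{\lambda_i(\alpha S)}\Big)=\operatorname{diag}(0,X_b),\qquad E=\prod_{i=1}^p\Big(I-\frac{X}{\lambda_i(X_b)}\Big)=\operatorname{diag}(I,0),$$
where $X_b$ is symmetric and $X_b\ge I$. Thus $E$ and $E_\perp=I-E$ are realizable. We claim that $\tilde Q=\operatorname{diag}(0,B^TB)$ is realizable too.

If $\beta\ge1/2$, use $\tilde Q=(\alpha w_0^2/\beta)E_\perp D$. If $\beta<1/2$, realize $E_\perp$ on the first subinterval of length $h^2/4$ and $E$ on the last, leaving the middle unperturbed. The product is
$$hEA(\theta)E_\perp+O(\chi^Ch^2).$$
Dividing by $h$ shows that $EAE_\perp$ is realizable, and the same argument applies to $E_\perp AE$. The claim follows from $(E_\perp AE)(EAE_\perp)=-\mu^2\tilde Q$.

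Let $\lambda_1,\dots,\lambda_n$ be the $n$ largest eigenvalues of $B^TB$. The function $\prod_i(\lambda_iE_\perp-\tilde Q)$ is realizable. Where $\Delta>0$ it equals $(\prod_i\lambda_i)\Pi$, and (4) gives $\prod_i\lambda_i\ge c\Delta$. Dividing by this product proves case (b). In case (a), use $\prod_i(\lambda_iI-Q)$ with the $n$ largest eigenvalues of $Q$. Their product is $\det(S^{-1}BB^T/\alpha)\ge c\Delta$. ∎

*Lemma 5:* In either case, there are an integer $1\le\ell\le d$ and an $\ell$-periodic $w\in\mathcal N$ such that $|\operatorname{tr}U(\ell,0)|\ge\chi^{-C}$.

*Proof:* Take a uniform grid on $[0,1]$ with mesh $h_0$, and delete the points at distance less than $h_0/2$ from $\mathcal Z$. At most $|\mathcal Z|$ points are deleted. By Lemma 2, we can choose $h_0\ge\chi^{-C}$ so that 0 and 1 remain and $\int\|\Pi'\|\le1/8$ between consecutive remaining points.

Starting from 0, select a remaining point whenever the variation accumulated since the last selection reaches $1/8$, and finally select 1. This gives $0=\theta_0<\dots<\theta_N=1$ with variation at most $1/4$ on each arc. By Lemma 2, $N\le C$ independently of $\Gamma$.

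Let $\Pi_j=\Pi(\theta_j)$, and let $U_j=U(\theta_{j+1},\theta_j)$ for $w=w_0$. Since $A\Pi=0$,
$$\Pi_{j+1}-U_j\Pi_j=\int_{\theta_j}^{\theta_{j+1}}U(\theta_{j+1},\theta)\Pi'(\theta)\,d\theta .$$
Both this matrix and $\Pi_{j+1}-\Pi_j$ have norm at most $1/4$. Hence $|\Pi_{j+1}U_jv|\ge|v|/2$ for $v\in\operatorname{ran}\Pi_j$. Put
$$Z=U_{N-1}\Pi_{N-1}\cdots U_0\Pi_0 .$$
Then $|\Pi_0Zv|\ge2^{-N}|v|$ on the nonzero space $\operatorname{ran}\Pi_0$. The matrices $\Pi_0Z$ and $Z\Pi_0=Z$ have the same spectrum, so $\rho(Z)\ge2^{-N}$.

A matrix of order at most $d$ whose first $d$ powers have zero trace is nilpotent. Since $\|Z\|\le1$ and $N\le C$, compactness gives $|\operatorname{tr}Z^\ell|\ge c$ for some $\ell\le d$.

By (3), $\det YY^T\ge\chi^{-C}$ at every $\theta_j$. In each of the $\ell$ laps, replace the factor $U_j\Pi_j$ by $U(\theta_{j+1},\theta_j+h)X_j$, where $X_j$ is the combination from Lemma 4 and $h\le h_0$. Each factor changes by at most $\chi^Ch$.

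There are at most $dN$ factors. A suitable $h=\chi^{-C}$ therefore gives a combination on $[0,\ell]$ with cost at most $\chi^C$ and trace of modulus at least $c/2$. One of the transition matrices in it has trace of modulus at least $\chi^{-C}$. Its timing law equals $w_0$ near 0 and $\ell$, so it extends periodically to a member of $\mathcal N$. ∎

### C. The Bound

*Theorem 1:* Under Assumption 1, there is a constant $C$ with the following property. For either controller and all $\alpha\ge1$, $\beta\in[0,1]$, and $\Gamma>0$, some $w\in\mathcal N$ satisfies
$$\Lambda(w)\le C\log\big(2+\min\{\operatorname{cond}\Gamma,\ \|\Gamma\|/\alpha\}\big).$$
The same bound holds for the complete controllers, for all $K$, $\lambda_c$, and $\Gamma_d$.

*Proof:* If (4) fails, Lemmas 1 and 3 give $\Lambda(w_0)\le C$. If (4) holds, then $\operatorname{cond}\Gamma\le\|\Gamma\|/(c_1\alpha)$, so it suffices to find $w$ with $\Lambda(w)\le C\log\chi$.

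First apply Lemma 5 in case (a). It gives $\ell$ and $w$ for which the reduced transition matrix $U_{\rm red}$ over $[0,\ell]$ has $|\operatorname{tr}U_{\rm red}|\ge\chi^{-C_3}$.

For this $w$, consider a solution of (2) with $|z(0)|\le1$. By (4), $\|B\|+\|B'\|\le\chi^C\sqrt\alpha$. The first row of (2) gives
$$|u(\ell)|\le e^{-c\alpha}+\chi^C\alpha^{-1/2}.$$
The variable $\tilde b=b+\mu\alpha^{-1}B^T(wS)^{-1}u$ satisfies
$$\tilde b-b=O(\chi^C\alpha^{-1/2}),\qquad \tilde b'=-w^{-1}Q\tilde b+O(\chi^C\alpha^{-1/2}).$$
The reduced flow is nonexpansive, so
$$\|U(\ell,0)-\operatorname{diag}(0,U_{\rm red})\|\le\chi^C\alpha^{-1/2}.$$

Now fix $C_2$ so large that $\alpha>\chi^{C_2}$ implies $|\operatorname{tr}U(\ell,0)|\ge\chi^{-C_3}/2$. If instead $\alpha\le\chi^{C_2}$, take $\ell$ and $w$ from case (b) of Lemma 5. Either way,
$$\rho(U(\ell,0))\ge|\operatorname{tr}U(\ell,0)|/d\ge\chi^{-C},$$
and Lemma 1 gives the bound. The last assertion follows from the invariance noted in Section III-A. ∎

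*Remark 1:* Setting $\alpha=\lambda_c=\gamma^*$ gives the certainty-equivalence rate $\gamma^*$ of [3]. For large $\gamma^*$, an actual rate $\gamma^*$ throughout $\mathcal N$ requires
$$\operatorname{cond}\Gamma\ge e^{c\gamma^*}\qquad\text{and}\qquad\|\Gamma\|\ge\alpha e^{c\gamma^*}.$$
This holds without noise, with a perfect servo, and even if $\Gamma$ is selected with knowledge of $a_k$.

## V. Attainable Performance

We now take $\beta=0$. The timing then enters (2) only through the damping of $u$, because the kinematic regressor is linear in velocity. The exchange between parameter error and tracking error depends on the path alone. We design $\Gamma$ so that this exchange moves the invisible parameter errors, one at a time, into damped modes.

### A. Design of the Adaptation Gain

*Lemma 6:* There are points $0<\theta_0<\dots<\theta_{m+1}<1$ and a matrix $H\in\mathbb R^{p\times n}$ with the following properties, where $F=YH$.

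1. On $[\theta_0,\theta_{m+1}]$, the zeros of $\det F$ are exactly $\theta_1,\dots,\theta_m$, and they are simple.
2. Let $\xi_j$ be a unit left null vector of $F(\theta_j)$. For any nonzero numbers $\kappa_j$, there is $H_0\in\mathbb R^{p\times m}$ such that $[H\ H_0]$ is invertible and $\xi_j^TY(\theta_j)H_0=\kappa_j\mathbf e_j^T$. Here $\mathbf e_j$ is the $j$th coordinate vector.

*Proof:* Let $Y_i$ be the rows of $Y$. Choose integers $m_i\ge0$ with maximal sum such that the derivatives $Y_i^{(l)}$, $0\le l\le m_i$, $1\le i\le n$, are independent at some $\theta_*\in(0,1)$. Stack them into a matrix $\mathcal Y$.

By maximality, $\mathcal Y'=\Omega\mathcal Y$ near $\theta_*$ for a continuous matrix $\Omega$. Thus $\mathcal Y(\theta_*)a=0$ implies $Ya=0$ near $\theta_*$, and hence everywhere. Assumption 1 gives $a=0$. So $\mathcal Y(\theta_*)$ is invertible and $\sum m_i=m$.

In a small interval around $\theta_*$, choose $m$ distinct interior nodes. Assign $m_i$ of them, called $\theta_{i1},\dots,\theta_{im_i}$, to row $i$. Consider the divided differences
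$$Y_i[\theta_{i1},\dots,\theta_{il}]\quad(1\le l\le m_i),\qquad W_i(\theta)=Y_i[\theta_{i1},\dots,\theta_{im_i},\theta].$$
Up to factorials, they are close to the rows of $\mathcal Y(\theta_*)$. They therefore form a basis for every $\theta$ in the interval.

The first group spans the same space as the $m$ rows $Y_i(\theta_{il})$. Let the columns of $H$ be a basis of their common kernel. Newton's interpolation formula gives
$$Y_i(\theta)H=\prod_{l=1}^{m_i}(\theta-\theta_{il})\;W_i(\theta)H,$$
and the matrix with rows $W_iH$ is invertible. This proves the first claim.

At $\theta_{il}$, the left null vector of $F$ is the $i$th coordinate vector up to sign. Hence the rows $\xi_j^TY(\theta_j)$ are independent and annihilate $H$, which proves the second claim. ∎

Near $\theta_j$, the smallest eigenvalues of $FF^T$ and $F^TF$ are simple. Their analytic unit eigenvectors $\xi$ and $\nu$, with $\xi(\theta_j)=\xi_j$, satisfy
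$$F\nu=\varphi\xi,\qquad F^T\xi=\varphi\nu,\qquad \varphi=\xi^TF\nu .$$
The zero of $\varphi$ at $\theta_j$ is simple, since $|\varphi|$ is comparable to $|\det F|$. Choose the sign of $\nu$ so that $\varphi_j=\varphi'(\theta_j)>0$. We set
$$\kappa=\sqrt{\frac{2\log2}{\pi}},\qquad \kappa_j=\kappa\sqrt{\varphi_j},\qquad \Gamma=g^2HH^T+gH_0H_0^T,\tag{5}$$
where $g$ is a large parameter.

Take $R=[gH\ \ \sqrt gH_0]$, put $F_0=YH_0$, and split $b=(v,y)\in\mathbb R^n\times\mathbb R^m$. Then (2) becomes
$$u'=-\alpha wSu-gFv-\sqrt gF_0y,\qquad v'=gF^Tu,\qquad y'=\sqrt gF_0^Tu.\tag{6}$$

### B. Convergence Rate

We use the Landau–Zener formula [14], [15] in the following form. If
$$i\frac{d\psi}{d\sigma}=\frac12\begin{bmatrix}\sigma&\kappa\\ \kappa&-\sigma\end{bmatrix}\psi,\qquad \psi(-L)=(1,0)^T,$$
then $|\psi_1(L)|^2\to e^{-\pi\kappa^2/2}$ as $L\to\infty$. For the $\kappa$ in (5), this limit is $1/2$.

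*Lemma 7:* For $L\ge1$, every solution of norm at most one of
$$\frac{du}{d\sigma}=-\sigma v-\kappa y,\qquad \frac{dv}{d\sigma}=\sigma u,\qquad \frac{dy}{d\sigma}=\kappa u\tag{7}$$
in $\mathbb R^3$ satisfies $|y(L)|\le|u(-L)|+|v(-L)|+C/L$.

*Proof:* The transition matrices of (7) are orthogonal. It therefore suffices to bound the $(3,3)$ entry of the one from $-L$ to $L$. The substitution
$$-v+iu=2\bar\psi_1\psi_2,\qquad y=|\psi_1|^2-|\psi_2|^2$$
maps the Landau–Zener equation to (7). So this entry tends to $2e^{-\pi\kappa^2/2}-1=0$.

Moreover, $\frac{d}{d\sigma}(y-\kappa v/\sigma)=\kappa v/\sigma^2$. Hence $y$ changes by $O(1/L)$ on any interval contained in $|\sigma|\ge L$. The third row of the transition matrix over such an interval is within $O(1/L)$ of $(0,0,1)$. By orthogonality, so is its third column. The entry is therefore within $O(1/L)$ of its limit. ∎

*Theorem 2:* Suppose Assumption 1 holds. Use Controller II, or Controller I with $\beta=0$, with the ideal servo and the gain (5). If $1\le\alpha\le g^{1/4}$, then
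$$\Lambda(w)\ge c\min\{\alpha,\log g\}-C\qquad\text{for every }w\in\mathcal W .$$

*Proof:* We may assume that $g$ is large. Consider a solution of (6) on $[\theta_0,\theta_{m+1}]$ with $|z(\theta_0)|\le1$, and put $V=|u|^2+|v|^2$ and $\delta=g^{-3/8}$. Call the intervals $|\theta-\theta_j|\le\delta$, $1\le j\le m$, *windows*. Call the remaining $m+1$ intervals *arcs*.

*Step 1: On an arc, $y$ is almost constant.* By (6),
$$\big(y-g^{-1/2}F_0^TF^{-T}v\big)'=-g^{-1/2}(F_0^TF^{-T})'v .$$
At distance $\varsigma$ from the nearest zero of $\det F$, we have $\|F^{-1}\|\le C/\varsigma$ and $\|(F^{-1})'\|\le C/\varsigma^2$. So $y$ changes by $O(g^{-1/2}/\delta)=O(g^{-1/8})$ on any part of an arc. Since $|z|$ is nonincreasing, $V=|z|^2-|y|^2$ increases there by at most $O(g^{-1/8})$.

*Step 2: On an arc, $V$ is damped.* Let $[t_1,t_2]$ be the middle third of $[\theta_j,\theta_{j+1}]$. There $F^{-1}$ and its derivative are bounded, so $y$ changes by only $O(g^{-1/2})$. Also,
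$$\big(g^{-1}v^TF^{-1}u\big)'=|u|^2-|v|^2+O(g^{-1/2}).$$
Choose $c_0>0$ with $w_-S\ge c_0I$, and consider
$$V_1=|z|^2-|y(t_1)|^2+c_0\alpha g^{-1}v^TF^{-1}u=V+O(g^{-1/2}).$$
Since $(|z|^2)'\le-2c_0\alpha|u|^2$, we obtain
$$V_1'\le-c_0\alpha V_1+C\alpha g^{-1/2}.$$
Thus $V(t_2)\le C(e^{-c\alpha}+g^{-1/2})$. With Step 1, this shows that at the right end of every arc
$$\sqrt V\le C\eta,\qquad \eta=e^{-c\alpha}+g^{-1/16}.\tag{8}$$

*Step 3: Window $j$ removes $y_j$.* The matrix
$$F^\#=(FF^T+\xi\xi^T)^{-1}(I-\xi\xi^T)F$$
is analytic near $\theta_j$ and satisfies $F^\#F^T=I-\xi\xi^T$. Put
$$\tilde u=\xi^Tu,\qquad \tilde v=\nu^Tv,\qquad \tilde y=y-g^{-1/2}F_0^TF^\#v .$$
Then (6) gives
$$\begin{aligned}
\tilde u'&=-g\varphi\tilde v-\sqrt g\,\xi^TF_0\tilde y+O(\alpha),\\
\tilde v'&=g\varphi\tilde u+O(1),\\
\tilde y'&=\sqrt gF_0^T\xi\,\tilde u+O(g^{-1/2}).
\end{aligned}$$

In the window, $\varphi=\varphi_j(\theta-\theta_j)+O(\delta^2)$ and $F_0^T\xi=\kappa_j\mathbf e_j+O(\delta)$. Keeping only these leading terms leaves a skew-symmetric system with forcing $O(g^{1/4})$. Across the window, the forcing has effect $O(g^{1/4}\delta)=O(g^{-1/8})$.

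In the variable $\sigma=\sqrt{g\varphi_j}\,(\theta-\theta_j)$, the unforced system for $(\tilde u,\tilde v,\tilde y_j)$ is exactly (7), with $L=\sqrt{\varphi_j}\,g^{1/8}$. The other components of $\tilde y$ are constant in it. By Lemma 7 and (8), $|y_j|\le C\eta$ at the end of the window. The other components of $y$ change by $O(g^{-1/8})$.

*Step 4: Contraction over a lap.* By Steps 1 and 3, each $y_j$ remains $O(\eta)$ after its own window. Together with (8) on the last arc, this gives $\|U(\theta_{m+1},\theta_0)\|\le C\eta$. The rest of the lap is nonexpansive.

These estimates use only $w_-\le w\le w_+$, so they hold on every lap. If $w$ has period $\ell$, then $\rho(U(\ell,0))\le(C\eta)^\ell$. Lemma 1 completes the proof. ∎

*Corollary 1:* Suppose Assumption 1 holds, and let $\mathcal N\subset\mathcal V\subset\mathcal W$. For either controller with the ideal servo, let $\Lambda^*(G)$ be the supremum of $\inf_{w\in\mathcal V}\Lambda(w)$ over all design parameters with $\alpha\ge1$ and $\operatorname{cond}\Gamma\le G$. Then, for large $G$,
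$$c\log G\le\Lambda^*(G)\le C\log G .$$
The same holds if the constraint on $\Gamma$ is $\|\Gamma\|\le G$.

*Proof:* Theorem 1 gives the upper bound. The gain (5) has $\operatorname{cond}\Gamma\le Cg$ and $\|\Gamma\|\le Cg^2$. Apply Theorem 2 with $\alpha=\log g$. ∎

*Remark 2:* The condition $p>n$ is needed in Theorem 1. If $p=n$ and $Y$ is invertible somewhere, Step 2 applies with $\Gamma=g^2I$ and no variable $y$. It gives unbounded rates with $\operatorname{cond}\Gamma=1$.

## VI. Examples

Consider first a planar two-link arm with an unknown tool, the type of arm simulated in [3]. In complex notation,
$$x=a_1e^{iq_1}+(a_2+ia_3)e^{i(q_1+q_2)} .$$
Assumption 1 holds whenever none of $q_1$, $q_2$, and $q_1+q_2$ is constant along the path. The rank is two wherever $(q_1+q_2)'\ne0$. If $Ya\equiv0$, the displayed expression with coefficients $a$ is constant. Constancy of its modulus forces $a_1(a_2+ia_3)=0$, and the remaining coefficient must then vanish too.

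This covers every nonsingular circle that is not centered at the base and whose radius differs from both effective link lengths. The simulations of [3] use a scalar $\Gamma$ on a circle. By Theorem 1, all tunings with scalar $\Gamma$ and $\alpha\ge1$ share one finite ceiling on the rate guaranteed over $\mathcal N$.

Next consider a horizontal link with an unknown tool, observed through one task coordinate:
$$x=a_1\cos q+a_2\sin q,\qquad M\ddot q=\tau .\tag{9}$$
The constants $a_1$, $a_2$, and $M>0$ are all unknown. Here the dependence of (5) on the path cancels.

*Theorem 3:* For (9), let the nonsingular analytic closed path pass through $q=0$ with $q_*'\ne0$, and let $r\ge2$. Use the complete Controller I with inertia-dependent feedback and
$$\beta=0,\qquad \alpha=\lambda_c=\log g,\qquad \Gamma=\operatorname{diag}\Big(g^2,\ \frac{2\log2}{\pi}\,g\Big),\qquad \Gamma_d=g^2 .$$
For all sufficiently large $g$, its rate is at least $c\log g$ for every $w\in\mathcal N$.

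*Proof:* The linearization of the complete system is block triangular, so it suffices to bound the multipliers of its two diagonal blocks.

For the kinematic block, $Y=q_*'(-\sin q_*,\ \cos q_*)$. Take $H=(1,0)^T$ and $H_0=(0,\kappa)^T$. At the crossing, $F=-q_*'\sin q_*$ has a simple zero with $\varphi_1=(q_*')^2$, and
$$|F_0|=\kappa|q_*'|=\kappa\sqrt{\varphi_1}.$$
Thus $\Gamma$ is a gain of the form (5), and the proof of Theorem 2 applies.

For the dynamic block, put $u=\sqrt M\,s$ and $v=-(\hat M-M)/g$. Its linearization is
$$u'=-\lambda_cwu-gF_dv,\qquad v'=gF_du,\qquad F_d=M^{-1/2}(q_*'/w)' .$$
On each lap, $q_*'/w$ takes a value above $c$ and a value below $-c$, so $|F_d|\ge c$ somewhere. Since $r\ge2$, we have $|F_d'|\le C$. Hence $|F_d|\ge c/2$ on a subinterval of fixed length.

Step 2 applies on that subinterval with no variable $y$. Both blocks therefore contract by a factor at most $Cg^{-c}$ per lap, and stability by linearization proves the claim. ∎

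## VII. Conclusion and Discussion

Under Assumption 1 and with $\alpha\ge1$, the best timing-robust local rate of the two kinematic loops of [3] grows as the logarithm of the size, or of the condition number, of the adaptation gain. A large certainty-equivalence rate can thus become an actual robust rate only at exponential cost. A cost of this order suffices with the ideal servo, and for the single joint (9) it suffices with all parameters unknown.

The attainability results are local and asymptotic. The admissible initial errors may shrink as $g$ grows, and we make no claim about transients or noise. We have not determined whether the logarithmic order is attainable with a fixed $\beta>0$. For a general arm, it also remains open whether it is attainable with unknown dynamics, or with a gain chosen without knowledge of the true joint path. The limitation in Theorem 1 applies in all of these cases.

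## References

[1] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, 1987.

[2] C. C. Cheah, C. Liu, and J.-J. E. Slotine, "Adaptive tracking control for robots with unknown kinematic and dynamic properties," *Int. J. Robot. Res.*, vol. 25, no. 3, 2006.

[3] H. Wang, "Adaptive control of robot manipulators with uncertain kinematics and dynamics," arXiv:1403.5204.

[4] J.-J. E. Slotine and W. Li, "Composite adaptive control of robot manipulators," *Automatica*, vol. 25, no. 4, 1989.

[5] H. Wang, "A differential-cascaded approach for adaptive control of robot manipulators," arXiv:2104.03853.

[6] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, no. 1, 1977.

[7] M. M. Sondhi and D. Mitra, "New results on the performance of a well-known class of adaptive filters," *Proc. IEEE*, vol. 64, no. 11, 1976.

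[8] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935.

[9] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky, and T. E. Gibson, "Convergence properties of adaptive systems and the definition of exponential stability," *SIAM J. Control Optim.*, vol. 56, no. 4, 2018.

[10] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, 1977.

[11] L. Hsu, R. R. Costa, F. Lizarralde, and A. J. Peixoto, "Arbitrarily fast multivariable least-squares MRAC," arXiv:2412.19601.

[12] Y. Aharonov and M. Vardi, "Meaning of an individual 'Feynman path'," *Phys. Rev. D*, vol. 21, 1980.

[13] A. M. Childs and N. Wiebe, "Hamiltonian simulation using linear combinations of unitary operations," *Quantum Inf. Comput.*, vol. 12, 2012.

[14] C. Zener, "Non-adiabatic crossing of energy levels," *Proc. R. Soc. Lond. A*, vol. 137, 1932.

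[15] E. Majorana, "Atomi orientati in campo magnetico variabile," *Nuovo Cimento*, vol. 9, 1932.

[16] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[17] T. Kato, "On the adiabatic theorem of quantum mechanics," *J. Phys. Soc. Japan*, vol. 5, 1950.
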